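\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\Ls}{\mathcal E}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Admissible delays and sharp decay-rate loss for an explicit Euler--Maruyama scheme for neutral stochastic delay differential equations with Markovian switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

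\begin{abstract}
Yang and Tran gave a criterion under which a neutral stochastic delay differential equation with Markovian switching decays in mean square at a rate $\la_0$, whatever the delay $\delta(t)\in[0,r]$. They also asserted that, for a drift of linear growth, an explicit Euler--Maruyama scheme with small step size $\e$ inherits any rate below $\la_0$. We show that this assertion fails for a scalar linear equation with $\delta(t)=2-\cos(t^2)$, and we characterize the delays for which it holds. The condition $\delta'\le1$ is sufficient, while $\delta'\le1+\eta$ is not, for any $\eta>0$.

For a globally Lipschitz drift we determine the worst-case loss of decay rate. Let $\rho=\ka e^{\la_0r/2}$, where $\ka$ is the contraction constant of the neutral term. For $L$-Lipschitz delays with $L>1$, the loss has exact order $\e^\gamma$ whenever $\gamma=2\ln(1/\rho)/\ln(1+L)<1$. For H\"older delays of exponent $\theta<1$ it has exact order $(\ln(1/\e))^{-2\ln\rho/\ln\theta}$. Finally, every deterministic method that evaluates the delay at most $r/\e$ times per interval of length $r$ misses the true decay rate, in the worst case, by at least a constant times the square root of these quantities.

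\bigskip\noindent{\bf Key words.} neutral stochastic delay differential equations; mean-square exponential stability; time-dependent delay; Markovian switching; Euler--Maruyama approximations; lower bounds

\bigskip\noindent{\bf Mathematics subject classification.} 60H10, 34K50, 65C30
\end{abstract}

\section{Introduction}\label{sec:int}

This work determines how irregular the delay of a neutral stochastic delay differential equation (NSDDE) may be if an explicit Euler--Maruyama (EM) scheme is to inherit its mean-square exponential stability. NSDDEs with Markovian switching describe noisy systems with memory in a randomly changing environment; see \cite{Mao,MaoYuan}. Their long-time behavior is usually explored by simulation, so one needs to know when a computed decay rate can be trusted.

Much of the literature on numerical stability takes the delay $\delta$ to be constant, or differentiable with $\sup\delta'<1$; see \cite{LanYuan,OM,Zhang}, and \cite{LLW} for recent work on switching equations without a neutral term. When there is no neutral term, bounded measurable delays can also be treated \cite{LanLiu}. Building on a comparison argument of Ngoc and Tran \cite{NT}, Yang and Tran \cite{YT} obtained a stability criterion for switching NSDDEs that places no regularity condition on $\delta$. Their Theorem 4.3 states that the same is true of the explicit EM scheme, which to our knowledge goes back to Milo\v sevi\'c \cite{Mil}. Their bound on the step size does not involve $\delta$ beyond its upper bound $r$.

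Can the regularity of the delay really be dispensed with? It cannot. The example in \cite{YT} has $\delta(t)=2-\cos t$. With $\delta(t)=2-\cos(t^2)$, we exhibit a scalar linear equation that satisfies all the hypotheses of \cite{YT} and whose EM approximation is unstable for every small step size. More generally, Theorem \ref{thm:char} gives a necessary and sufficient condition on $\delta$ for the assertion of \cite{YT} to hold for all coefficients. The condition involves every iterate of the discretized map $t\mapsto t-\delta(t)$. It holds if this map is nondecreasing, which covers the example in \cite{YT}, and it holds if $\delta$ is uniformly continuous. It can fail under $\delta'\le1+\eta$, however small $\eta>0$ is.

When the assertion does hold, how small must the step size $\e$ be? Let $\la_0$ be the decay rate given by the criterion, $\ka$ the contraction constant of the neutral term, and $\rho=\ka e^{\la_0r/2}<1$. Put
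\begin{equation}\label{gam}
\gamma=\frac{2\ln(1/\rho)}{\ln(1+L)},\qquad \bar\gamma=\frac{2\ln\rho}{\ln\theta}.
\end{equation}
For a globally Lipschitz drift, Theorems \ref{thm:rates} and \ref{thm:sharp} give the worst-case amount by which the numerical rate falls short of $\la_0$.
\begin{center}
\begin{tabular}{ll}
\hline
class of delays & order of the loss\\
\hline
$t-\delta(t)$ nondecreasing & $\e$, up to logarithmic factors\\
$L$-Lipschitz, $L>1$, $\gamma\ge1$ & $\e$, up to logarithmic factors\\
$L$-Lipschitz, $L>1$, $\gamma<1$ & $\e^{\gamma}$\\
$\theta$-H\"older, $0<\theta<1$ & $(\ln(1/\e))^{-\bar\gamma}$\\
\hline
\end{tabular}
\end{center}
In each row, one scalar linear equation with one delay gives the lower bound for all small $\e$. The first row contains all $1$-Lipschitz delays, so the order jumps at $L=1$ when $\rho^2>1/2$.

The rate $\la_0$ can be rescued by modifying the scheme (Remark \ref{rem:sync}), but $\la_0$ is only a lower bound for the true rate. For the true rate the obstruction is not peculiar to one scheme. By Theorem \ref{thm:all}, any deterministic method that evaluates $\delta$ no more often than EM does has a worst-case error of order at least $\e^{\gamma/2}$ for $L$-Lipschitz delays with $L>1$, and at least $(\ln(1/\e))^{-\bar\gamma/2}$ for $\theta$-H\"older delays. We know of no earlier lower bounds of either kind.

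Several of our tools are borrowed. The iterates of $t-\delta(t)$ are central in the deterministic studies \cite{MM,MOR}, and its expanding fixed points were used in \cite{MPN} to destroy analyticity of solutions. Lemma \ref{lem:one} follows \cite{NT,YT}, with one additional term. We estimate that term by a dyadic argument familiar from Young integration \cite{Young}. Lemma \ref{lem:W} uses a perturbed Lyapunov function in the spirit of \cite{Kushner}, and Theorem \ref{thm:all} uses the standard device of two indistinguishable inputs \cite{TWW}.

Section \ref{sec:for} describes the equation and the scheme. Section \ref{sec:up} bounds the loss from above. Section \ref{sec:low} contains the lower bounds, the characterization and the counterexamples. Section \ref{sec:true} treats the true decay rate, and Section \ref{sec:con} lists what remains open.

\paragraph{Notation.} We write $\N$ for the positive integers, $|\cdot|$ for the Euclidean or trace norm, $\|\cdot\|$ for the supremum norm on $[-r,0]$, and $\|V\|_2=(\E|V|^2)^{1/2}$. For a finite set, $|\cdot|$ is its cardinality. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $x^+=x\vee0$. Powers of the maps $\sigma$ and $\tau$ below are iterates. The upper mean of a sequence is
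$\langle\phi_k\rangle=\limsup_{n\to\infty}n^{-1}\sum_{k=0}^{n-1}\phi_k$.
The positive constants $c$ and $C$ may change from line to line. They never depend on $\e$, on time, or on the initial data.

\section{Formulation}\label{sec:for}

Let $w$ be a Brownian motion and $\al$ an independent Markov chain on a finite set $\M$ with generator $Q=(q_{ij})$. The pair $(w,\al)$ is Markov with respect to a filtration $\{\F_t\}$ satisfying the usual conditions. Let $\delta:[0,\infty)\to[0,r]$ be Borel measurable. Set $\delta(t)=\delta(0)$ for $t<0$, and $\tau(t)=t-\delta(t)$. We study the equation in $\R^d$
\begin{equation}\label{eq}
d\big(X(t)-G(X(\tau(t)),\al(t))\big)=f(X(t),X(\tau(t)),\al(t))\,dt+g(X(t),X(\tau(t)),\al(t))\,dw(t),
\end{equation}
with $\al(0)=i_0$ and $X=\xi$ on $[-r,0]$, where $\xi$ is bounded, continuous and $\F_0$-measurable. The following assumption collects the hypotheses of \cite[Theorem 4.3]{YT} on the coefficients.

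\begin{itemize}
\item[(H)] The functions $f$ and $g$ are locally Lipschitz, and $|f(x,y,i)|^2\le C_0(|x|^2+|y|^2)$. Each $G(\cdot,i)$ vanishes at $0$ and is $\ka$-Lipschitz, where $0<\ka<1$. There are $p_i>0$ and $c_0,c_1,c_2\ge0$ such that, for all $(x,y,i)$ and $z=x-G(y,i)$,
\begin{equation}\label{H}
2z^\top f(x,y,i)+|g(x,y,i)|^2+\sum_{j\in\M}q_{ij}\frac{p_j}{p_i}|z|^2\le-c_0|z|^2+c_1|x|^2+c_2|y|^2 .
\end{equation}
With $r_p=p_{\max}/p_{\min}$, there is $\la_0>0$ such that $\rho:=\ka e^{\la_0r/2}<1$ and
\begin{equation}\label{root}
\la_0+\frac{r_p(c_1+c_2e^{\la_0r})}{(1-\rho)^2}=c_0 .
\end{equation}
\end{itemize}
It follows from (H) that $|g(x,y,i)|\le C(|x|+|y|)$. According to \cite[Theorem 3.2]{YT}, the global solutions of \eqref{eq} then decay in mean square at a rate of at least $\la_0$. We neither use nor dispute that theorem.

Let $\e=r/N$ with $N>r$ an integer. Put $\al_n=\al(n\e)$, $\al_{-1}=\al_0$, $\Delta w_n=w((n+1)\e)-w(n\e)$, $R_n=\lfloor\delta(n\e)/\e\rfloor$, and
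\[
\sigma(n)=n-1-R_{n-1}=\big\lceil\tau((n-1)\e)/\e\big\rceil\in[n-N-1,\,n-1],\qquad n\in\mathbb Z.
\]
The EM scheme of \cite[(4.1)]{YT} starts from $Y_n=\xi(n\e)$ for $-N\le n\le0$ and $Y_{-N-1}=\xi(-r)$. For $n\ge0$ it reads
\begin{equation}\label{EM}
Z_{n+1}=Z_n+f_n\e+g_n\Delta w_n,\qquad Z_n=Y_n-G_n,\qquad G_n=G(Y_{\sigma(n)},\al_{n-1}),
\end{equation}
where $f_n$ and $g_n$ are the values of $f$ and $g$ at $(Y_n,Y_{\sigma(n+1)},\al_n)$. At this point, the vector $z$ in \eqref{H} is
\[
U_n=Y_n-G_{n+1}=Z_n-D_n,\qquad D_n=G_{n+1}-G_n .
\]
Step 4 of the proof of \cite[Theorem 4.3]{YT} applies \eqref{H} with $Z_n$ in place of $U_n$. Sections \ref{sec:up} and \ref{sec:low} measure the effect of the difference $D_n$.

\begin{defn}
The \emph{loss} $\Ls(\e)$ is the infimum of all $s\in\R$ for which there is $K$ such that
\[
\E|Y_n|^2\le Ke^{-(\la_0-s)n\e}\,\E\|\xi\|^2\quad\text{for all } n\ge0 \text{ and all }(\xi,i_0).
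\]
\end{defn}
Thus the scheme is mean-square exponentially stable exactly when $\Ls(\e)<\la_0$. It inherits every rate below $\la_0$ for small $\e$ exactly when $\limsup_{\e\to0}\Ls(\e)\le0$.

\begin{defn}
For $j\ge0$, let
\[
u_j(k,l)=1\wedge\e|\sigma^j(k)-\sigma^j(l)|,\qquad v_j(\e)=\langle u_j(k,k+1)\rangle .
\]
The delay $\delta$ is \emph{admissible} if $v_j(\e)\to0$ as $\e\to0$ for every $j\in\N$.
\end{defn}
Admissibility does not involve the coefficients. A uniformly continuous delay is admissible, since $\sup_ku_j(k,k+1)\to0$ by induction on $j$. If $\tau$ is nondecreasing, then so is $\sigma^j$. As $\sigma^j(k)-k$ is bounded, telescoping gives
\begin{equation}\label{mono}
\langle u_j(k,k+h)\rangle\le h\e\qquad(j\ge0,\ h\in\N).
\end{equation}
Such a delay is therefore admissible too, even if it is discontinuous.

\section{Stability of EM approximations}\label{sec:up}

Throughout this section (H) holds and $\E\|\xi\|^2>0$. The step size is small, and in particular $\rho_\e:=\rho e^{\la_0\e/2}\le(1+\rho)/2$. Up to Theorem \ref{thm:up}, neither the constants nor the threshold for $\e$ depend on $\delta$. Define
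\[
\Phi_n=e^{\la_0n\e}\E\big[p_{\al_n}|Z_n|^2\big],\quad M_n=\max\{p_{\min}\E\|\xi\|^2,\Phi_0,\dots,\Phi_n\},\quad A_n=\big(M_ne^{-\la_0n\e}\big)^{1/2}.
\]
Put $\nu=c_0-\la_0\ge0$, $s_i=c_0p_i+\sum_jq_{ij}p_j$, and $P_n=2p_{\al_n}f_n+s_{\al_n}(Z_n+U_n)$.

\begin{lem}\label{lem:one}
The following assertions hold for every $n\ge0$.
\begin{itemize}
\item[\rm(a)] $e^{\la_0k\e}\E|Y_k|^2\le M_n\,p_{\min}^{-1}(1-\rho_\e)^{-2}$ for $-N-1\le k\le n$.
\item[\rm(b)] $\Phi_{n+1}\le(1-\nu\e)\Phi_n+(\nu\e+C\e^2)M_n+\e e^{\la_0n\e}\E[P_n^\top D_n]$.
\item[\rm(c)] $M_{n+N}\le CM_n$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $y_k=e^{\la_0k\e/2}\|Y_k\|_2$ and $y=(M_n/p_{\min})^{1/2}$. Then $y_k\le y$ for $k\le0$, and $y_k\le y+\rho_\e y_{\sigma(k)}$ for $1\le k\le n$. By induction, $y_k\le y/(1-\rho_\e)$. In particular, the $L^2$ norms of $Z_n,G_n,G_{n+1},f_n,g_n$ and $P_n$ are at most $CA_n$.

(b) Given $\F_{n\e}$, the variables $\al_{n+1}$ and $\Delta w_n$ are independent. Hence the conditional mean of $p_{\al_{n+1}}|Z_{n+1}|^2$ is
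\[
\Big(p_{\al_n}+\e\sum_jq_{\al_nj}p_j+O(\e^2)\Big)\Big(|Z_n|^2+\e(2Z_n^\top f_n+|g_n|^2)+\e^2|f_n|^2\Big).
\]
Since $|Z_n|^2=|U_n|^2+(Z_n+U_n)^\top D_n$, inequality \eqref{H} gives
\[
p_{\al_n}(2Z_n^\top f_n+|g_n|^2)+s_{\al_n}|Z_n|^2\le p_{\max}\big(c_1|Y_n|^2+c_2|Y_{\sigma(n+1)}|^2\big)+P_n^\top D_n .
\]
Using (a) and $\sigma(n+1)\ge n-N$, we obtain
\[
e^{-\la_0\e}\Phi_{n+1}\le(1-c_0\e)\Phi_n+\e\frac{r_p(c_1+c_2e^{\la_0r})}{(1-\rho_\e)^2}M_n+\e e^{\la_0n\e}\E[P_n^\top D_n]+C\e^2M_n .
\]
The fraction equals $\nu+O(\e)$ by \eqref{root}, and $e^{\la_0n\e}|\E[P_n^\top D_n]|\le CM_n$. Multiplying by $e^{\la_0\e}$ proves (b).

(c) By (b) and the last bound, $M_{n+1}\le(1+C\e)M_n$.
\end{proof}

The increments of the numerical solution are controlled by
\[
\omega(k,l)=\sum_{j\ge0}\rho_\e^{\,j}\sqrt{u_j(k,l)} .
\]

\begin{lem}\label{lem:inc}
Choose $J\in\N$ with $\rho_\e^J\le\sqrt\e$. If $m\ge J(N+1)$ and $k,l\in[m,m+N]$, then
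\[
\|Z_k-Z_l\|_2+\|G_k-G_l\|_2+\|Y_{\sigma(k)}-Y_{\sigma(l)}\|_2\le CA_m\,\omega(k,l).
\]
If moreover $f$ is globally Lipschitz and $k,l<m+N$, then
\[
\|P_k-P_l\|_2\le CA_m\big(\omega(k,l)+\omega(k+1,l+1)\big).
\]
\end{lem}

\begin{proof}
First take any $0\le l<k\le m+N$. By \eqref{EM} and Lemma \ref{lem:one},
\[
\|Z_k-Z_l\|_2\le\e\sum_{n=l}^{k-1}\|f_n\|_2+\Big(\e\sum_{n=l}^{k-1}\|g_n\|_2^2\Big)^{1/2}\le CM_m^{1/2}e^{-\la_0l\e/2}\sqrt{u_0(k,l)} .
\]
The variable $Y_{\sigma(l)}$ is $\F_{(l-1)^+\e}$-measurable. Given this $\sigma$-algebra, the event $\al_{k-1}\ne\al_{l-1}$ has probability at most $Cu_0(k,l)$. So $\|G(Y_{\sigma(l)},\al_{k-1})-G_l\|_2$ obeys the same bound, and
\begin{equation}\label{rec}
\|Z_k-Z_l\|_2+\|G_k-G_l\|_2\le CM_m^{1/2}e^{-\la_0(k\wedge l)\e/2}\sqrt{u_0(k,l)}+\ka\|Y_{\sigma(k)}-Y_{\sigma(l)}\|_2 .
\end{equation}
This inequality is symmetric in $k$ and $l$, and its left side dominates $\|Y_k-Y_l\|_2$.

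Now let $k\ne l$ lie in $[m,m+N]$. For $j\le J$, the indices $\sigma^j(k)$ and $\sigma^j(l)$ are at least $m-j(N+1)\ge0$. We apply \eqref{rec} to these pairs for $1\le j<J$, and Lemma \ref{lem:one}(a) for $j=J$. Since $\ka e^{\la_0(N+1)\e/2}=\rho_\e$, we get
\[
\ka\|Y_{\sigma(k)}-Y_{\sigma(l)}\|_2\le CA_m\big(\omega(k,l)+\rho_\e^J\big).
\]
As $\rho_\e^J\le\sqrt\e\le\omega(k,l)$, this and \eqref{rec} prove the first claim.

For a fixed value of $\al_k$, the vector $P_k$ is a Lipschitz function of the $\F_{k\e}$-measurable triple $(Y_k,Z_k,Y_{\sigma(k+1)})$, and this function vanishes at $0$. Treating a change of regime as above gives the second claim.
\end{proof}

\begin{thm}\label{thm:up}
Suppose that {\rm(H)} holds. For every delay and all small $\e$,
\begin{equation}\label{up1}
\Ls(\e)\le C\sum_{j\ge0}\rho_\e^{\,j}\sqrt{v_j(\e)} .
\end{equation}
If $f$ is globally Lipschitz and $\mathcal H=\{1,2,4,\dots\}\cap[1,N]$, then also
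\begin{equation}\label{up2}
\Ls(\e)\le C\sum_{h\in\mathcal H}h^{-1}\big\langle\omega(k,k+h)^2\big\rangle .
\end{equation}
\end{thm}

\begin{proof}
There are three steps. Let $m\ge J(N+1)$ and
\[
T_m=\max_{m<n\le m+N}\Big|\sum_{k=m}^{n-1}\E[P_k^\top D_k]\Big| .
\]

\noindent{\bf Step 1.} Suppose that $M_{m+N}>M_m$, and choose $n\in(m,m+N]$ with $\Phi_n=M_{m+N}$. Iterate Lemma \ref{lem:one}(b) from $m$ to $n$. The weight of $\E[P_k^\top D_k]$ is $\e(1-\nu\e)^{n-1-k}e^{\la_0k\e}$, which increases with $k$ and is at most $C\e e^{\la_0m\e}$. With $\vartheta=(1-\nu\e)^{n-m}\ge c$, Abel summation gives
\[
\Phi_n\le\vartheta M_m+(1-\vartheta)\Phi_n+C\e M_m+C\e e^{\la_0m\e}T_m .
\]
Hence $M_{m+N}\le M_m(1+C\e+C\e T_m/A_m^2)$, which is also true if $M_{m+N}=M_m$.

Suppose now that some numbers $\phi_k\ge\e$, independent of the initial data, satisfy
\begin{equation}\label{Tm}
T_m\le CA_m^2\sum_{k=m}^{m+N-1}\phi_k\qquad\text{for all }m\ge J(N+1).
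\end{equation}
Then $M_{m+N}\le M_m\exp(C\e\sum_{k=m}^{m+N-1}\phi_k)$. Since $M_0\le C\E\|\xi\|^2$, parts (a) and (c) of Lemma \ref{lem:one} give $\Ls(\e)\le C\langle\phi_k\rangle$.

\medskip\noindent{\bf Step 2.} By Lemma \ref{lem:inc}, \eqref{Tm} holds with $\phi_k=\omega(k,k+1)$. The Cauchy--Schwarz inequality gives $\langle\sqrt{u_j(k,k+1)}\rangle\le\sqrt{v_j(\e)}$. Since $u_j\le1$, we may sum over $j$, and \eqref{up1} follows.

\medskip\noindent{\bf Step 3.} Let $f$ be globally Lipschitz. Fix $n\in(m,m+N]$ and put
\[
S_h=\frac1h\sum_{k=m}^{n-h}\E\big[P_k^\top(G_{k+h}-G_k)\big].
\]
Then $S_1$ is the sum in $T_m$, and $S_h=0$ for $h>N$. We sum the identity
\begin{align*}
P_k^\top(G_{k+2h}-G_k)={}&P_k^\top(G_{k+h}-G_k)+P_{k+h}^\top(G_{k+2h}-G_{k+h})\\
&-(P_{k+h}-P_k)^\top(G_{k+2h}-G_{k+h})
\end{align*}
over $m\le k\le n-2h$ and take expectations. Each of the first two sums on the right differs from $hS_h$ by at most $h$ terms, each bounded by $CA_m^2$. Lemma \ref{lem:inc} bounds the third sum. Therefore
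\[
|S_h-S_{2h}|\le CA_m^2\Big(1+\frac1h\sum_{k=m}^{m+N-1}\omega(k,k+h)^2\Big),\qquad h\in\mathcal H.
\]
The term $1$ can be absorbed, because $\omega(k,k+h)^2\ge1\wedge h\e\ge h\e/(1+r)$. Summing over $h\in\mathcal H$ gives \eqref{Tm} with $\phi_k=\sum_{h\in\mathcal H}h^{-1}\omega(k,k+h)^2$, and \eqref{up2} follows.
\end{proof}

We next evaluate \eqref{up2}. The exponents $\gamma$ and $\bar\gamma$ are those of \eqref{gam}.

\begin{thm}\label{thm:rates}
Suppose that {\rm(H)} holds and $f$ is globally Lipschitz. The following bounds hold for small $\e$, uniformly over each class of delays.
\begin{itemize}
\item[\rm(a)] If $t-\delta(t)$ is nondecreasing, then $\Ls(\e)\le C\e\ln(1/\e)$.
\item[\rm(b)] If $\delta$ is $L$-Lipschitz with $L>1$, then $\Ls(\e)\le C\e^\gamma$ when $\gamma<1$, and $\Ls(\e)\le C\e\ln^3(1/\e)$ when $\gamma\ge1$.
\item[\rm(c)] If $|\delta(t)-\delta(s)|\le L|t-s|^\theta$ with $0<\theta<1$, then $\Ls(\e)\le C(\ln(1/\e))^{-\bar\gamma}$.
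\end{itemize}
\end{thm}

\begin{proof}
We shall use that $|\mathcal H|\le C\ln(1/\e)$, and that $\rho_\e^j\le C\rho^j$ when $j=O(\ln(1/\e))$.

(a) By the Cauchy--Schwarz inequality, $\omega^2\le C\sum_j\rho_\e^ju_j$. So \eqref{mono} gives $\langle\omega(k,k+h)^2\rangle\le Ch\e$.

(b) From $|\sigma(k)-\sigma(l)|\le(1+L)|k-l|+1$ we get
\[
u_j(k,k+h)\le(1+L)^j(h+1/L)\e\le2(1+L)^jh\e .
\]
Let $j_0\ge0$ be the first index with $(1+L)^{j_0}h\e\ge1$. Using $u_j\le1$ for $j>j_0$ and $\rho=(1+L)^{-\gamma/2}$, we find
\[
\omega(k,k+h)\le C\sqrt{h\e}\,\sum_{j=0}^{j_0}(1+L)^{j(1-\gamma)/2}.
\]
This is at most $C(h\e)^{\gamma/2}$ if $\gamma<1$, and at most $C\sqrt{h\e}\ln(1/\e)$ if $\gamma\ge1$. Insert these bounds in \eqref{up2}.

(c) Each $u_j$ is $0$ or at least $\e$, so $u_{j+1}\le(L+2)u_j^\theta$. For $h\le\e^{-1/2}$ it follows that $u_j(k,k+h)\le C\e^{\theta^j/2}$. Let $j_0$ be the last index with $\theta^{j_0}\ln(1/\e)\ge1$. Then
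\[
\omega(k,k+h)\le C\rho^{j_0}\Big(1+\sum_{i\ge0}\rho^{-i}e^{-\theta^{-i}/4}\Big)\le C(\ln(1/\e))^{-\bar\gamma/2}.
\]
Since $\omega\le C$, the remaining values of $h$ contribute at most $C\sqrt\e$ to \eqref{up2}.
\end{proof}

\begin{rem}\label{rem:sync}
Suppose that $G_n$ in \eqref{EM} is replaced by $G(Y_{n-R_n},\al_n)$. When $R_n=0$ the step becomes implicit, and it is uniquely solvable because $\ka<1$. Now \eqref{H} does apply with $z=Z_n$, so Lemma \ref{lem:one} holds without the term $\E[P_n^\top D_n]$. Hence $M_{n+1}\le(1+C\e^2)M_n$, and this modified scheme has loss at most $C\e$ for every delay. This is in essence what the argument of \cite{YT} establishes.
\end{rem}

\section{Instability of EM approximations}\label{sec:low}

All lower bounds in this section come from the scalar equation without switching
\begin{equation}\label{test}
dZ(t)=-aZ(t)\,dt+bZ(t)\,dw(t),\qquad Z(t)=X(t)-\ka X(\tau(t)),
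\end{equation}
where $b>0$, $a=(b^2+\la_0)/2$ and $0<\la_0\le\bar\la<-\frac2r\ln\ka$. It satisfies (H) with $c_0=\la_0$ and $c_1=c_2=0$.

We take $\xi\equiv1$ and extend $X$ and $Y$ by $1$, and $Z$ by $1-\ka$, to all negative times. Then $X(t)=\sum_{i\ge0}\ka^iZ(\tau^i(t))$, where $Z>0$ and $\E Z(t)^2=(1-\ka)^2e^{-\la_0t}$ for $t\ge0$. So the exact solution has decay rate precisely $\la_0$, whatever the delay. The scheme becomes $Z_{k+1}=Z_k+U_k(b\Delta w_k-a\e)$. We shall bound from below the quantity
\[
\Ls_1(\e):=\la_0+\limsup_{n\to\infty}\frac1{n\e}\ln\E Y_n^2\le\Ls(\e).
\]
In the next two lemmas, the constants and the threshold for $\e$ depend only on $\ka,r,b$ and $\bar\la$, unless a subscript indicates otherwise.

\begin{lem}\label{lem:W}
For small $\e$ there are $\mu\in[\la_0,\la_0+C\e]$ and a positive nondecreasing sequence $\{W_k\}$ such that, with $\beta_k=e^{\mu k\e}\E D_k^2/W_k$,
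\begin{equation}\label{W}
\tfrac12W_k\le e^{\mu k\e}\E Z_k^2\le2W_k,\qquad \e\beta_k\le C\ln(W_{k+1}/W_k)\qquad(k\ge0).
\end{equation}
\end{lem}

\begin{proof}
Since $U_k=Z_k-D_k$ and $G_{k+1}$ are $\F_{k\e}$-measurable,
\begin{align*}
\E Z_{k+1}^2&=(1-\la_0\e)\E Z_k^2+2(a-b^2)\e\E[Z_kD_k]+b^2\e\E D_k^2+a^2\e^2\E U_k^2,\\
\E[Z_{k+1}G_{k+1}]&=\E[Z_kG_k]+\E[Z_kD_k]-a\e\E[U_kG_{k+1}].
\end{align*}
Put $V_k=\E Z_k^2-2(a-b^2)\e\E[Z_kG_k]$ and $y_k=\max_{k-N-1\le l\le k}\E Y_l^2$. The terms $\E[Z_kD_k]$ cancel, which leaves
\begin{equation}\label{V}
V_{k+1}\ge(1-\la_0\e)V_k+b^2\e\E D_k^2-C\e^2y_k .
\end{equation}
Let $\mu=\la_0+C_1\e$, with $C_1$ to be chosen, and $W_k=e^{\mu k\e}V_k$. Take $\e$ so small that $\ka e^{\mu(r+\e)/2}\le(1+\ka e^{\bar\la r/2})/2<1$.

The first part of \eqref{W} holds for $k=0$, since $Z_0=1-\ka$ and $G_0=\ka$. Suppose that it holds up to $k$ and that $W_0\le\dots\le W_k$. The argument for Lemma \ref{lem:one}(a), with $\mu$ in place of $\la_0$, gives $y_k\le CV_k$, where $C$ does not depend on $C_1$. In particular $\beta_k\le C$. If $C_1$ is large enough, \eqref{V} yields $V_{k+1}\ge e^{-\mu\e}V_k+b^2\e\E D_k^2$. Thus
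\[
W_{k+1}\ge(1+b^2\e\beta_k)W_k,
\]
which gives monotonicity and the second part of \eqref{W}. Finally, $\E G_{k+1}^2\le y_k\le CV_{k+1}$, so
\[
|\E Z_{k+1}^2-V_{k+1}|\le C\e(\E Z_{k+1}^2+V_{k+1}).
\]
For small $\e$ this gives the first part of \eqref{W} at $k+1$ and closes the induction.
\end{proof}

Let $I_i(k)$ be the set of integers $l$ with
\[
\sigma^i(k)\wedge\sigma^i(k+1)\le l<\sigma^i(k)\vee\sigma^i(k+1).
\]
The next lemma converts the separation of neighboring orbits of $\sigma$ into a loss of decay rate. It is essential that its constant does not depend on $j$.

\begin{lem}\label{lem:low}
Let $j\in\N$ and $B>0$. Let $\K\subset\N$ be such that, for every $k\in\K$,
\begin{equation}\label{K}
\e\sum_{i=1}^j|I_i(k)|\le B\qquad\text{and}\qquad(k-l)\e\ge jr-B\quad\text{for all }l\in I_j(k).
\end{equation}
Then, for small $\e$,
\[
\Ls_1(\e)\ge c_B\,\rho^{2j}\big\langle\e|I_j(k)|\,\one_\K(k)\big\rangle-C\e .
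\]
\end{lem}

\begin{proof}
Put $n_j=j(N+1)$ and take $k\in\K$ with $k\ge n_j$. Then $I_j(k)\subset[k-n_j,k-1]$.

\medskip\noindent{\bf Step 1.} Since $G_k=\sum_{i\ge1}\ka^iZ_{\sigma^i(k)}$, we have
\[
D_k=\sum_{l=0}^{k-1}\chi_l(Z_{l+1}-Z_l),\qquad\chi_l=\sum_{i\ge1}\ka^i\big(\one_{\{l<\sigma^i(k+1)\}}-\one_{\{l<\sigma^i(k)\}}\big).
\]
Orbits of $\sigma$ are decreasing. Hence $\{i:l<\sigma^i(k)\}$ and $\{i:l<\sigma^i(k+1)\}$ are initial segments of $\N$, and one contains the other. The sum defining $\chi_l$ therefore has no cancellation, and
\[
|\chi_l|=\sum_{i:\,l\in I_i(k)}\ka^i .
\]
Suppose that $I_j(k)$ is nonempty. If $l\ge\min I_j(k)$ lies in $I_i(k)$ for some $i>j$, then it lies in $I_j(k)$. By \eqref{K}, at most $B/\e$ of the indices $l\ge\min I_j(k)$ have $\chi_l\ne0$.

\medskip\noindent{\bf Step 2.} Let $\Xi_0=0$ and $\Xi_{l+1}=\Xi_l+\chi_lU_l(b\Delta w_l-a\e)$, so that $\Xi_k=D_k$. The $\chi_l$ are deterministic, so Young's inequality gives
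\[
\E\Xi_{l+1}^2\ge\Big(1-\frac{2a^2}{b^2}\e\one_{\{\chi_l\ne0\}}\Big)\E\Xi_l^2+\frac{b^2}2\e\chi_l^2\,\E U_l^2 .
\]
Iterating from $l=\min I_j(k)$ and using Step 1, we obtain
\begin{equation}\label{var}
\E D_k^2\ge c_B\,\ka^{2j}\e\sum_{l\in I_j(k)}\E U_l^2 .
\end{equation}
This is trivially true if $I_j(k)$ is empty.

\medskip\noindent{\bf Step 3.} From $U_l^2\ge\frac12Z_l^2-D_l^2$ and \eqref{W} we get $e^{\mu l\e}\E U_l^2\ge W_l(\frac14-\beta_l)^+$. Let $x_k=\ln(W_k/W_{k-n_j})\ge0$. For $l\in I_j(k)$ we have $W_l/W_k\ge1-x_k$ and, by \eqref{K}, $\ka^{2j}e^{\mu(k-l)\e}\ge e^{-\bar\la B}\rho^{2j}$. Also $\e\sum_{l\in I_j(k)}\beta_l\le Cx_k$ by \eqref{W}. Hence \eqref{var} implies
\[
\beta_k\ge c_B\rho^{2j}(1-x_k)\,\e\sum_{l\in I_j(k)}\big(\tfrac14-\beta_l\big)^+\ge c_B\rho^{2j}\big(\tfrac14\e|I_j(k)|-C_Bx_k\big).
\]
We multiply by $\e$ and sum over $k\in\K\cap[n_j,n)$. By telescoping,
\[
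\e\sum_{k<n}\beta_k\le C\ln\frac{W_n}{W_0},\qquad\e\sum_{n_j\le k<n}x_k\le2rj\ln\frac{W_n}{W_0}.
\]
As $j\rho^{2j}\le C$, it follows that
\[
\frac1{n\e}\ln\frac{W_n}{W_0}\ge c_B\rho^{2j}\,\frac1n\sum_{k\in\K\cap[n_j,n)}\e|I_j(k)| .
\]
The lemma now follows from \eqref{W}, $\mu\le\la_0+C\e$ and $|Z_n|\le|Y_n|+|Y_{\sigma(n)}|$.
\end{proof}

We now prepare the extremal delays. In the \emph{Lipschitz case}, fix $L>1$ and let $\psi(t)=(1+L)t$ and $\Gamma(\e)=\e^\gamma$. In the \emph{H\"older case}, fix $\theta\in(0,1)$ and let $\psi(t)=t+t^\theta$ and $\Gamma(\e)=(\ln(1/\e))^{-\bar\gamma}$. Define $t_*\in(0,r)$ by $\psi(t_*)=r$, and define the $r$-periodic delay $\delta_0(t)=t-\tau_0(t)$ by
\begin{equation}\label{tau0}
\tau_0(mr+t)=(m-1)r+(\psi(t)\wedge r),\qquad0\le t\le r,\quad m=0,1,\dots.
\end{equation}
The map $\tau_0$ is continuous and nondecreasing. It sends the whole interval $F_m=[mr+t_*,(m+1)r]$ to $mr$. Modulo $r$, the point $mr$ is a fixed point that repels on its right.

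Fix $\eta$ with $1/\eta\in\N$, and with $\eta\le L-1$ in the Lipschitz case. By a \emph{perturbation} we mean an $\eta$-Lipschitz function $\zeta\ge0$ that vanishes outside $\bigcup_mF_m$. For any perturbation, $\delta=\delta_0-\zeta$ takes values in $[t_*,r]$ and satisfies $\delta'\le1+\eta$ almost everywhere. It is $L$-Lipschitz in the Lipschitz case. In the H\"older case it is $\theta$-H\"older, with a constant independent of $\zeta$.

\begin{lem}\label{lem:orb}
Let $t_1=\e$ and $t_{i+1}=\e\lceil\psi(t_i)/\e\rceil-\e$. For small $\e$ there is a first index $j=j(\e)$ with $t_j>t_*$, and
\[
t_j<r,\qquad t_1+\dots+t_j\le C,\qquad\rho^{2j}\ge c\,\Gamma(\e).
\]
\end{lem}

\begin{proof}
We have $\psi(t_i)-\e\le t_{i+1}<\psi(t_i)$. By induction $t_i\ge\e$, with $t_{i+1}\ge Lt_i$ in the Lipschitz case and $t_{i+1}\ge t_i+\frac12t_i^\theta$ in the H\"older case. In both cases $t_{i+1}\ge(1+c)t_i$ as long as $t_i\le r$. This proves the existence of $j$ and the first two claims.

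In the Lipschitz case, $t_{i+1}-\e/L\ge(1+L)(t_i-\e/L)$. Hence $(1+L)^j\le C/\e$, and $\rho^{2j}=(1+L)^{-\gamma j}\ge c\e^\gamma$.

In the H\"older case, $t_i\ge2^{-1/(1-\theta)}\e^{\theta^{i-1}}$. So $t_i\ge c$ as soon as $\theta^{i-1}\ln(1/\e)\le1$, and then only a bounded number of steps remain. Hence $\theta^j\ge c/\ln(1/\e)$, and $\rho^{2j}=\theta^{\bar\gamma j}\ge c\,\Gamma(\e)$.
\end{proof}

We can now identify the delays for which the assertion of \cite[Theorem 4.3]{YT} is valid.

\begin{thm}\label{thm:char}
For a Borel function $\delta:[0,\infty)\to[0,r]$, the following are equivalent.
\begin{itemize}
\item[\rm(a)] The delay $\delta$ is admissible.
\item[\rm(b)] For all coefficients satisfying {\rm(H)}, $\limsup_{\e\to0}\Ls(\e)\le0$.
\item[\rm(c)] For all coefficients satisfying {\rm(H)}, the scheme \eqref{EM} is mean-square exponentially stable for all small $\e$.
\end{itemize}
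Moreover, let $j\in\N$, $v>0$, $\ka\in(0,1)$ and $b>0$. If $\la_0>0$ is small enough, then the EM approximation of \eqref{test} with $\xi\equiv1$ satisfies
\begin{equation}\label{grow}
\limsup_{n\to\infty}\frac1{n\e}\ln\E Y_n^2>0
\end{equation}
for all small $\e$ such that $v_j(\e)\ge v$.
\end{thm}

\begin{proof}
By \eqref{up1} and dominated convergence, (a) implies (b). Clearly (b) implies (c).

For the last assertion, take $\bar\la=-\frac1r\ln\ka$. Since $|I_i(k)|\le iN+1$, condition \eqref{K} holds with $\K=\N$ and $B=2rj^2$. Lemma \ref{lem:low} and $\rho\ge\ka$ give
\[
\Ls_1(\e)\ge c_B\ka^{2j}v_j(\e)-C\e ,
\]
where $c_B$ and $C$ do not depend on $\la_0\in(0,\bar\la]$. Any $\la_0<\bar\la\wedge\frac12c_B\ka^{2j}v$ therefore gives \eqref{grow}. If (a) fails, then $v_j(\e)\ge v$ for some $j$ and $v$ along a sequence $\e\to0$, so (c) fails.
\end{proof}

The next theorem shows that the orders in Theorem \ref{thm:rates} cannot be improved.

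\begin{thm}\label{thm:sharp}
Let $\ka\in(0,1)$ and $r,\la_0>0$ satisfy $\rho<1$. Consider \eqref{test} with $a=b^2=\la_0$.
\begin{itemize}
\item[\rm(a)] For every delay, $\Ls_1(\e)\ge c\e$ for all small $\e$.
\item[\rm(b)] For every $L>1$ with $\gamma<1$, there is an $L$-Lipschitz delay such that $\Ls_1(\e)\ge c\e^\gamma$ for all small $\e$.
\item[\rm(c)] For every $\theta\in(0,1)$, there is a $\theta$-H\"older delay such that $\Ls_1(\e)\ge c(\ln(1/\e))^{-\bar\gamma}$ for all small $\e$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Minimizing over the value of $U_k$, we get
\[
\E Z_{k+1}^2=\E\big[Z_k^2-2a\e Z_kU_k+a\e(1+a\e)U_k^2\big]\ge\frac{\E Z_k^2}{1+a\e}.
\]
Hence $\Ls_1(\e)\ge a-\e^{-1}\ln(1+a\e)\ge c\e$. We prove (b) and (c) together.

\medskip\noindent{\bf Step 1.} Fix $N$ and $\e=r/N$. Call an interval $[4i\e/\eta,\,4(i+1)\e/\eta]$, $i\in\N$, a \emph{cell} if it lies in $[t_*,r-\e]$. For large $N$ there are at least $cN$ cells. Let $\zeta_N$ be the $r$-periodic perturbation that is a tent with slopes $\pm\eta$ and height $2\e$ on each cell, and is zero elsewhere in $[0,r]$.

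Consider the delay $\delta_0-\zeta_N$. For each cell and each $m\ge j=j(\e)$, let $k=mN+(4i+1)/\eta+1$, where $i$ is the index of the cell. Then $\tau((k-1)\e)=mr+\e$ and $\tau(k\e)=mr+(1+\eta)\e$. Therefore
\[
\sigma(k)=mN+1,\qquad\sigma(k+1)=mN+2 .
\]

\noindent{\bf Step 2.} By \eqref{tau0}, $\sigma(nN)=\sigma(nN+1)=(n-1)N$ for every $n\in\N$. Moreover, $\sigma(nN+1+t/\e)=(n-1)N+\lceil\psi(t)/\e\rceil$ for grid points $t\in[0,t_*]$. With $t_i$ as in Lemma \ref{lem:orb}, it follows that
\begin{equation}\label{orb}
\sigma^i(k)=(m-i+1)N,\qquad\sigma^i(k+1)=(m-i+1)N+1+t_i/\e\qquad(2\le i\le j).
\end{equation}
Thus $\e|I_i(k)|\le2t_i$ for $1\le i\le j$, and $\e|I_j(k)|\ge t_*$. Also $(k-l)\e\ge(j-2)r$ for $l\in I_j(k)$. By Lemma \ref{lem:orb}, these indices $k$ satisfy \eqref{K} with a constant $B$ independent of $\e$.

\medskip\noindent{\bf Step 3.} Let $N_1,N_2,\dots$ be a sequence in which every large integer occurs infinitely often. Define $\delta=\delta_0$ on $[0,r]$ and $\delta=\delta_0-\zeta_{N_n}$ on $[n!\,r,(n+1)!\,r]$. This delay has the required regularity.

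Given a large $N$, let $\K$ consist of the indices $k$ of Step 1 with $n!+j\le m<(n+1)!$ for some $n$ such that $N_n=N$. Step 2 applies to each of them, and $\langle\one_\K(k)\rangle\ge c$. Lemmas \ref{lem:low} and \ref{lem:orb} give $\Ls_1(\e)\ge c\,\Gamma(\e)-C\e$. In both (b) and (c) we have $\e=o(\Gamma(\e))$, and the theorem follows.
\end{proof}

\begin{rem}
Suppose that $f$ is globally Lipschitz and that the rate $\la_0-s$ is wanted, with $s$ small. For $L$-Lipschitz delays with $L>1$ and $\gamma<1$, a step size of order $s^{1/\gamma}$ is sufficient and in general necessary. The exponent $1/\gamma$ is unbounded as $L\to\infty$ or $\rho\to1$. For $\theta$-H\"older delays, $\ln(1/\e)$ must in general be of order $s^{-1/\bar\gamma}$ or larger.
\end{rem}

We end the section with two delays that are not admissible.

\begin{exm}
Let $r=3$ and $\delta(t)=2-\cos(t^2)$. Put $z_k=\cos(k^2\e^2)-\cos((k-1)^2\e^2)$. Then
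\[
u_1(k,k+1)\ge(1\wedge|z_k|)-2\e\ge z_k^2/4-2\e\qquad(k\ge1).
\]
Now $z_k^2-1$ is a linear combination of cosines of $\e^2$ times nonconstant integer polynomials in $k$. The number $\e^2/\pi=9/(\pi N^2)$ is irrational. By Weyl's theorem \cite{Weyl}, the values of a nonconstant polynomial with irrational leading coefficient are equidistributed modulo $1$. Hence these cosines have mean zero, and $v_1(\e)\ge\frac14-2\e$.

By Theorem \ref{thm:char}, for any $\ka\in(0,1)$, any $b>0$ and small $\la_0$, the growth \eqref{grow} occurs for every small $\e=3/N$. Yet \eqref{test} satisfies (H), and its exact solution decays at rate $\la_0$. This disproves \cite[Theorem 4.3]{YT} as stated.
\end{exm}

\begin{exm}
Let $1/\eta\in\N$ be arbitrary. Repeat the construction in the proof of Theorem \ref{thm:sharp}, but on the block $[n!\,r,(n+1)!\,r]$ use $\psi(t)=N_nt/2$, so that $t_*=2r/N_n$ there. The resulting delay is positive, continuous and piecewise linear, and $\delta'\le1+\eta$.

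In a block with $N_n=N$, the computation in \eqref{orb} gives $\sigma^2(k+1)-\sigma^2(k)=\lceil N/2\rceil$ for the indices $k$ of Step 1. For large $N$ these indices have upper density at least $\eta/8$. Hence $v_2(\e)\ge c$ for all small $\e$, and Theorem \ref{thm:char} again yields \eqref{grow} for small $\la_0$. So the classical condition $\sup\delta'<1$ can be relaxed to $\delta'\le1$, and no larger upper bound on $\delta'$ suffices by itself.
\end{exm}

\section{Decay rate of the exact solutions}\label{sec:true}

The scheme of Remark \ref{rem:sync} recovers $\la_0$ for every delay. One may hope that some scheme also recovers the true rate to first order. To see that this is impossible in general, consider the deterministic scalar equation
\begin{equation}\label{det}
Z'(t)=-aZ(t)+bX(\tau(t)),\qquad Z(t)=X(t)-\ka X(\tau(t)),
\end{equation}
with new constants $a,b>0$ and with $\xi\equiv1$. Its true decay rate is
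\[
\Lambda(\delta)=-\limsup_{t\to\infty}t^{-1}\ln X(t)^2 .
\]

\begin{thm}\label{thm:all}
Let $\ka\in(0,1)$ and $r,\la_0>0$ satisfy $\rho<1$. Let $\delta_0$ and $\Gamma$ be as in the Lipschitz case ($L>1$) or the H\"older case ($0<\theta<1$) of Section \ref{sec:low}. There are $a,b,c>0$ such that \eqref{det} satisfies {\rm(H)} with this $\la_0$ and has the following property.

Let $N$ be large and $\e=r/N$. Let $\mathcal S$ be any set with at most $N$ points in each interval $[mr,(m+1)r)$. Then there is a perturbation $\zeta$ vanishing on $\mathcal S$ such that $\delta_1=\delta_0-\zeta$ satisfies
\[
\Lambda(\delta_1)-\Lambda(\delta_0)\ge c\sqrt{\Gamma(\e)} .
\]
\end{thm}

\begin{proof}
{\bf Step 1.} Fix $a\in(\la_0/2,-\frac1r\ln\ka)$ and put $\vartheta=(r-t_*)/(4r)$. Choose $b>0$ so small that
\begin{equation}\label{b}
\la_0+\frac{be^{\la_0r}}{(1-\rho)^2}\le2a-b,\qquad\frac{be^{ar}}{1-\ka e^{ar}}\le a-\frac{\la_0}2,\qquad b\sum_{i\ge1}ir\ka^{i-1}e^{(a+b)ir}\le\vartheta .
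\end{equation}
We have $2z(-az+by)\le-(2a-b)z^2+by^2$. So (H) holds with $c_1=0$, $c_2=b$, and $c_0$ equal to the left side of the first inequality in \eqref{b}.

Let $\delta\ge t_*$ be a continuous delay, and extend $X$ by $1$ and $Z$ by $1-\ka$ to all negative times. Then \eqref{det} reads
\[
Z'=-aZ+\mathcal LZ,\qquad\mathcal Lz(t)=b\sum_{i\ge1}\ka^{i-1}z(\tau^i(t)).
\]
By the method of steps, $Z>0$ and $e^{at}Z(t)$ is nondecreasing on $\R$. Hence $Z(s)\le e^{a(t-s)}Z(t)$ for $s\le t$. This gives $Z\le X\le CZ$ and, by \eqref{b}, $Z'\le-\frac{\la_0}2Z$ on $[0,\infty)$. In particular $Z$ is nonincreasing. Below, the subscripts $0$ and $1$ on $\tau$, $\mathcal L$ and $Z$ refer to $\delta_0$ and $\delta_1$.

\medskip\noindent{\bf Step 2.} Let $\zeta(t)$ be $\eta$ times the distance from $t$ to $\mathcal S\cup(\R\setminus\bigcup_mF_m)$. Put $s=(r-t_*)/(4N+4)$ and $\mathcal A=\{t:\zeta(t)\ge\eta s\}$. Each set $\mathcal A\cap F_m$ has measure at least $r-t_*-(2N+2)s=2\vartheta r$.

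Let $s_1=\eta s$ and $s_{i+1}=\psi(s_i)$, and let $j$ be the first index with $s_j>t_*$. Since $s_1\ge c\e$, this sequence exceeds $\e$ after a bounded number of steps. From then on it dominates the sequence of Lemma \ref{lem:orb}. Hence $j\le j(\e)+C$ and $\rho^j\ge c\sqrt{\Gamma(\e)}$.

As $\tau_1\ge\tau_0$ and $\tau_0$ is nondecreasing, $\tau_1^i\ge\tau_0^{i-1}\circ\tau_1\ge\tau_0^i$ for all $i\in\N$. If $t\in\mathcal A\cap F_m$ and $t\ge T:=jr$, then
\[
\tau_0^j(t)=(m-j+1)r\ge0,\qquad\tau_1^j(t)\ge\tau_0^{j-1}(mr+s_1)\ge(m-j+1)r+t_* .
\]
For such $t$, Step 1 gives
\[
Z_0(\tau_0^j(t))-Z_0(\tau_1^j(t))\ge(1-e^{-\la_0t_*/2})\,e^{\la_0(j-1)r/2}Z_0(t).
\]
All differences $Z_0(\tau_0^i(t))-Z_0(\tau_1^i(t))$ are nonnegative. Therefore
\begin{equation}\label{defect}
\mathcal L_1Z_0\le\mathcal L_0Z_0-\beta\one_{\mathcal A}Z_0\quad\text{on }[T,\infty),\qquad\beta=b(1-e^{-\la_0t_*/2})\rho^{j-1}.
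\end{equation}

\noindent{\bf Step 3.} Let $h(t)=\beta\int_T^{t\vee T}(\one_{\mathcal A}(u)-\vartheta)\,du$ and $\bar Z=e^{-h}Z_0$. Since $|h'|\le\beta\le b$, the last inequality in \eqref{b} gives
\[
e^h\mathcal L_1\bar Z\le\mathcal L_1Z_0+b\sum_{i\ge1}\ka^{i-1}e^{air}(e^{\beta ir}-1)Z_0\le\mathcal L_1Z_0+\beta\vartheta Z_0 .
\]
By \eqref{defect}, almost everywhere on $[T,\infty)$,
\[
e^h(\bar Z'+a\bar Z)=\mathcal L_0Z_0-\beta(\one_{\mathcal A}-\vartheta)Z_0\ge\mathcal L_1Z_0+\beta\vartheta Z_0 .
\]
Thus $\bar Z'\ge-a\bar Z+\mathcal L_1\bar Z$ there. Choose $K$ with $Z_1\le K\bar Z$ on $(-\infty,T]$. The operator $\mathcal L_1$ is positive and uses only values at times up to $t-t_*$. So the method of steps extends $Z_1\le K\bar Z$ to all $t$. Since $\liminf_{t\to\infty}h(t)/t\ge\beta\vartheta$, we conclude that
\[
\Lambda(\delta_1)-\Lambda(\delta_0)\ge2\beta\vartheta\ge c\sqrt{\Gamma(\e)} .\qedhere
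\]
\end{proof}

\begin{rem}
Consider a deterministic method that knows the coefficients and accesses the delay through at most $N$ point values in each interval $[mr,(m+1)r)$. The points may be chosen adaptively. Let $\mathcal S$ be the set of points it uses when the delay is $\delta_0$. It then returns the same output for $\delta_0$ and $\delta_1$, so it misses one of the two true rates by at least $\frac c2\sqrt{\Gamma(\e)}$. This covers implicit, split-step and higher-order schemes of this kind, as well as the scheme of Remark \ref{rem:sync}. In particular, no such method has a positive algebraic order uniformly over a H\"older class containing these delays.
\end{rem}

\section{Concluding remarks}\label{sec:con}

Under the criterion of \cite{YT}, the explicit EM scheme \eqref{EM} inherits stability for all coefficients exactly when the delay is admissible. The quantitative results come from one competition. The $j$th iterate of $t-\delta(t)$ enters the solution with weight up to $\rho^j$, and it can stretch a single time step to a macroscopic interval. Stretching takes about $\ln(1/\e)$ iterations for Lipschitz delays and about $\ln\ln(1/\e)$ for H\"older delays.

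Three questions are left open. We do not know whether the logarithmic factors in Theorem \ref{thm:rates}(a) and (b) are needed. For drifts that are only locally Lipschitz we have only the weaker bound \eqref{up1}, and we have not shown it to be sharp. Finally, Theorem \ref{thm:all} is a lower bound only, and we have not constructed a method that attains it.

\begin{thebibliography}{99}
\small

\bibitem{Kushner} H.J. Kushner, \emph{Approximation and Weak Convergence Methods for Random Processes, with Applications to Stochastic Systems Theory}, MIT Press, Cambridge, 1984.

\bibitem{LanLiu} G. Lan, Q. Liu, Mean square exponential stability of numerical methods for stochastic differential delay equations, arXiv:2306.12116.

\bibitem{LanYuan} G. Lan, C. Yuan, Exponential stability of the exact solutions and $\theta$-EM approximations to neutral SDDEs with Markov switching, \emph{J. Comput. Appl. Math.} 285 (2015) 230--242.

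\bibitem{LLW} W. Liu, C. Lv, X. Wang, Exponential stability of the semi-implicit Euler method for hybrid stochastic differential delay equations with super-linear coefficients, arXiv:2612.47845.

\bibitem{MPN} J. Mallet-Paret, R.D. Nussbaum, Analyticity and nonanalyticity of solutions of delay-differential equations, \emph{SIAM J. Math. Anal.} 46 (2014) 2468--2500.

\bibitem{Mao} X. Mao, \emph{Stochastic Differential Equations and Applications}, 2nd ed., Horwood, Chichester, 2007.

\bibitem{MaoYuan} X. Mao, C. Yuan, \emph{Stochastic Differential Equations with Markovian Switching}, Imperial College Press, London, 2006.

\bibitem{MM} G. Mazanti, J.G. Mesquita, Well-posedness and asymptotic behavior of difference equations with a time-dependent delay and applications, arXiv:2505.03301.

\bibitem{Mil} M. Milo\v sevi\'c, Highly nonlinear neutral stochastic differential equations with time-dependent delay and the Euler--Maruyama method, \emph{Math. Comput. Model.} 54 (2011) 2235--2251.

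\bibitem{MOR} D. M\"uller, A. Otto, G. Radons, From dynamical systems with time-varying delay to circle maps and Koopmanism, arXiv:1701.05136.

\bibitem{NT} P.H.A. Ngoc, K. Tran, On stability of numerical solutions of neutral stochastic delay differential equations with time-dependent delay, \emph{Math. Meth. Appl. Sci.} 46 (2023) 11246--11261.

\bibitem{OM} M. Obradovi\'c, M. Milo\v sevi\'c, Stability of a class of neutral stochastic differential equations with unbounded delay and Markovian switching and the Euler--Maruyama method, \emph{J. Comput. Appl. Math.} 309 (2017) 244--266.

\bibitem{TWW} J.F. Traub, G.W. Wasilkowski, H. Wo\'zniakowski, \emph{Information-Based Complexity}, Academic Press, New York, 1988.

\bibitem{Weyl} H. Weyl, \"Uber die Gleichverteilung von Zahlen mod.\ Eins, \emph{Math. Ann.} 77 (1916) 313--352.

\bibitem{YT} J. Yang, K.Q. Tran, Mean-square exponential stability of exact and numerical solutions for neutral stochastic delay differential equations with Markovian switching, arXiv:2511.21620.

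\bibitem{Young} L.C. Young, An inequality of the H\"older type, connected with Stieltjes integration, \emph{Acta Math.} 67 (1936) 251--282.

\bibitem{Zhang} Y. Zhang, R. Li, X. Huo, Switching-dominated stability of numerical solutions for hybrid neutral stochastic differential delay equations, \emph{Nonlinear Anal. Hybrid Syst.} 33 (2019) 76--92.

\end{thebibliography}
\end{document}
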